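\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Continuity\\for Linear-Time Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact Gaussian process (GP) regression takes roughly linear time for low-rank kernels, for state-space kernels in one dimension, and for binary tree kernels, whose predictions have jumps. We ask whether a kernel can keep the speed and accuracy of a tree kernel without the jumps. We measure speed by \emph{width}, the smallest message size with which the kernel matrix can be organized on a binary tree. Width $w$ forces $\Omega(w^3)$ operations on a sparse Cholesky solver, whatever latent variables it uses. In every dimension $d\ge2$, the answer is no. Any continuous kernel that estimates $\beta$-H\"older functions at the optimal pointwise rate from $n$ noisy observations has width $\Omega(n^{(d-1)/(2\beta+d)})$ on some set of $O(n)$ points. For $\beta\le1$ this is tight, while a binary tree kernel attains the same rate with width $1$. Among kernels with the Hilbert space of a Mat\'ern kernel, the least possible width is $\Theta(n^{1-1/d})$. Continuous stationary kernels of bounded width are built from finitely many frequencies and a single one-dimensional projection. The accuracy requirement is essential: a smooth universal kernel must have unbounded width, but we construct ones whose width grows as slowly as desired.
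\end{abstract}

\section{Introduction}

Regression with a Gaussian process (GP) on $n$ points ordinarily costs $O(n^3)$ operations. One remedy is to choose a kernel for which exact inference is cheap. On scattered data, the traditional choices are kernels of low rank, built from inducing points or frequencies \cite{quinonero,lazaro}, and state-space kernels \cite{hartikainen}. The first kind has limited expressive power, and the second needs one-dimensional inputs.

Cohen, Daulton and Osborne \cite{cohen} avoid both restrictions. Their binary tree kernel has a Hilbert space of exponential dimension, accepts inputs of any dimension, and admits exact inference in $O(n\log n)$ time. They point out that its posterior mean is piecewise flat, which rules out gradient-based search. Other hierarchical kernels \cite{katzfuss,chen} vary within cells, but their predictions still jump between cells. It is natural to hope that a better design would remove the jumps at no cost.

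We show that the jumps are what pays for the speed. All of the fast kernels above share one property: the data can be placed on a binary tree so that each subtree interacts with the remaining data through a matrix of small rank. We call the best such rank the \emph{width}. The table shows what continuity does to it on $[0,1]^d$, for $d\ge2$.

\begin{center}
\begin{tabular}{lll}
\toprule
Requirement on the kernel & Width on $O(n)$ points & \\
\midrule
Optimal pointwise rate, $\beta\le1$, jumps allowed & $1$ suffices & Section \ref{sec:cont}\\
Continuous, optimal pointwise rate & $\Omega(n^{(d-1)/(2\beta+d)})$ & Theorem \ref{thm:rate}\\
Continuous, any polynomial uniform rate & $n^{\Omega(1)}$ & Corollary \ref{cor:any}\\
Same Hilbert space as a Mat\'ern kernel & $\Theta(n^{1-1/d})$ at best & Theorems \ref{thm:matern}, \ref{thm:spline}\\
Smooth and universal & unbounded, arbitrarily slow & Theorem \ref{thm:slow}\\
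\bottomrule
\end{tabular}
\end{center}

For Lipschitz targets, the second row gives a lower bound of order $n^{3(d-1)/(d+2)}$ for sparse Cholesky inference. This is superlinear from $d=3$ onward, and the exponent tends to $3$ as $d$ grows. The designer may choose the kernel, the latent variables and the elimination order. We assume no stationarity and no modulus of continuity. The last row shows that some accuracy hypothesis is needed, since smoothness and universality alone force no particular rate of growth.

Our results have limits. They bound width, so they apply to message passing on trees and to sparse direct solvers. They are not lower bounds for arbitrary algorithms, and in particular they do not cover iterative solvers. The constants depend on $d$. The kernel in the last row settles a question of existence and is not meant for practical use.

\section{Preliminaries}

Let $\Omega=[0,1]^d$ with $d\ge2$. Distances between points are in the maximum norm, and $|u|$ is the Euclidean norm of a vector $u$. A set is \emph{$\delta$-separated} if its points are at least $\delta$ apart. The letters $c$ and $C$ denote positive constants that may change from line to line.

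For a positive semidefinite kernel $k$ and sets $A,B\subset\Omega$, let $K_{AB}$ be the matrix of kernel values. We observe $y_i=f(x_i)+\mathcal N(0,\sigma^2)$ on a set $X$ of $n$ distinct points, with independent noise. A centered GP with noise parameter $\lambda>0$ has posterior mean
\begin{equation}\label{eq:mean}
\mu(z)=a(z)^\top y,\qquad a(z)=(K_{XX}+\lambda I)^{-1}K_{Xz}.
\end{equation}
Thus $\mu$ always lies in $U_X=\operatorname{span}\{k(\cdot,x):x\in X\}$. A continuous kernel is \emph{universal} if its reproducing kernel Hilbert space (RKHS) is dense in $C(\Omega)$. Universal kernels are strictly positive definite.

Let $\F_\beta$ be the unit ball of the H\"older space of order $\beta>0$. For $h\le1$, any signed sum of disjoint smooth bumps of diameter about $h$ and height $ch^\beta$ lies in $\F_\beta$. The optimal pointwise mean squared error over $\F_\beta$ is of order $(\sigma^2/n)^{2\beta/(2\beta+d)}$ \cite{stone}.

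We use two standard facts about treewidth. Every clique of a graph lies in some bag of any tree decomposition. A graph has treewidth at most $t$ exactly when its vertices can be ordered so that each reaches at most $t$ later vertices by paths whose interior vertices all come earlier. A vertex and the later vertices that it reaches form a dense block when Cholesky elimination follows that order.

\section{Width of a kernel}

A \emph{binary tree on $X$} is a rooted binary tree whose leaves are the points of $X$. We identify each node with the set of leaves below it.

\begin{definition}[Width]
For a symmetric matrix $M$ indexed by $X$, the \emph{cut rank} of $A\subset X$ is $\rank M_{A,X\setminus A}$. The \emph{width} of $M$ is the minimum, over binary trees on $X$, of the largest cut rank of a node. We write $w_k(n)$ for the largest width of $K_{XX}$ over sets $X\subset\Omega$ of at most $n$ points.
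\end{definition}

This is the rank-width of Oum and Seymour \cite{oum}, taken over the reals. It ignores the diagonal, so observation noise does not affect it. A matrix of width $w$ has a hierarchically semiseparable representation. Given that representation, a linear system can be solved in $O(nw^3)$ operations \cite{hss}.

A kernel of rank $r$ has width at most $r$. So does a state-space kernel with $r$ states, by sorting the inputs. The binary tree kernel has width at most $1$: if $A$ consists of the points whose bit strings share a given prefix, then all rows of $K_{A,X\setminus A}$ are equal. A sum of sparse rank one matrices over $q$ nested partitions, as inverted in \cite{cohen}, has width at most $q$.

Latent variables do not provide a way around the definition, as we now show.

\begin{lemma}[Binary Trees from Tree Decompositions]\label{lem:tree}
Let $G$ have treewidth $t$, and assign a clique of $G$ to each of finitely many items. There is a binary tree on the items with the following property. For each node, some set of at most $t+1$ vertices meets every path in $G$ from the clique of an item inside the node to the clique of an item outside it. Paths with one vertex are included.
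\end{lemma}
\begin{proof}
Root an optimal tree decomposition and hang each item below a bag containing its clique. Discard branches without items, and replace each multiway branching by binary ones. Every node is now a union of branches below a single bag, and that bag is the required set.
\end{proof}

\begin{proposition}[Cost of Elimination]\label{prop:chol}
Suppose $K_{XX}=HQ^{-1}H^\top$, where $Q$ is the precision matrix of any number of latent Gaussian variables. If $K_{XX}$ has width $w$, then sparse Cholesky factorization of the posterior precision $Q+\lambda^{-1}H^\top H$ stores $\Omega(w^2)$ entries and uses $\Omega(w^3)$ operations in every elimination order. As usual, accidental cancellations are not exploited.
\end{proposition}
\begin{proof}
Join two latent variables if they are adjacent in $Q$ or appear in a common row of $H$. Let $t$ be the treewidth of this graph. Apply Lemma \ref{lem:tree}, giving each data point the support of its row. By the Markov property, the function values inside and outside a node are independent given some $t+1$ latent variables. Their cross-covariance therefore has rank at most $t+1$. So $w\le t+1$, and every order creates a dense block of size at least $w$.
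\end{proof}

Our lower bounds use the following form of the isoperimetric inequality. An \emph{edge} of a grid is the segment between two neighboring points.

\begin{lemma}[Grid Cuts]\label{lem:grid}
Let $\Gamma$ be a regular grid with $m\ge2$ points per side. If $A$ contains a fraction $\theta$ of $\Gamma$, then at least $\theta(1-\theta)m^{d-1}$ edges have exactly one endpoint in $A$. Consequently, every binary tree on a finite superset of $\Gamma$ has a node that cuts at least $cm^{d-1}$ edges lying pairwise at least three grid steps apart, where $c=c(d)$.
\end{lemma}
\begin{proof}
Connect each point of $\Gamma\cap A$ to each point of $\Gamma\setminus A$ by changing the coordinates in order. Each of these $\theta(1-\theta)m^{2d}$ paths uses a cut edge, and each edge lies on at most $m^{d+1}$ of them. For the second claim, descend from the root into the child holding more of $\Gamma$ until $\theta\le2/3$. Then $\theta\ge1/3$. Each edge is within three steps of only boundedly many others, so a greedy choice keeps a constant fraction of the cut edges.
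\end{proof}

\section{Continuous kernels}\label{sec:cont}

A continuous kernel can hide its transitions in arbitrarily thin regions. Refining a grid will eventually find them, but there is no bound on how many points that takes. The work in this section is to find the transitions with few points, chosen before the tree is known.

Say that $X$ \emph{resolves scale $\delta$} if arbitrary values on any $\delta$-separated subset of $\Omega$ can be interpolated by a member of $U_X$.

\begin{theorem}[Resolution Forces Width]\label{thm:res}
Let $k$ be continuous. If some set of $n$ points resolves scale $\delta\le1$, then $w_k(3n^2)\ge c\,\delta^{-(d-1)}$, where $c=c(d)$.
\end{theorem}
\begin{proof}
Let $X$ be that set, and put $v(z)=K_{Xz}\in\R^n$. The hypothesis says that the vectors $v(z)$ are linearly independent on every $\delta$-separated set. In particular, the grid $\Gamma=\delta\mathbb Z^d\cap\Omega$ has at most $n$ points. Choose a set $Y$ of at most $n(n+1)/2$ points such that the matrices $v(z)v(z)^\top$ for $z\in Y$ span those for all $z\in\Omega$. The set $Z=X\cup Y\cup\Gamma$ has at most $3n^2$ points.

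Take any binary tree on $Z$. Let $A$ be the node from Lemma \ref{lem:grid}, let $B=Z\setminus A$, and let $r=\rank K_{AB}$. Split each $u\in\R^n$ into its coordinates $u_A$ on $X\cap A$ and $u_B$ on $X\cap B$. Define the subspaces
\[
P=\bigl\{u: u_B\in\operatorname{span}\{v(z)_B:z\in A\}\bigr\},\qquad
P'=\bigl\{u: u_A\in\operatorname{span}\{v(z)_A:z\in B\}\bigr\}.
\]
Each span has dimension at most $r$, so $\dim(P\cap P')\le2r$. Also $v(A)\subset P$ and $v(B)\subset P'$.

If $b\perp P$ and $b'\perp P'$, then $b^\top v(z)v(z)^\top b'=0$ for every $z\in Y$. By the choice of $Y$, the same holds for every $z\in\Omega$. If some $v(z)$ lay outside both subspaces, we could choose $b$ and $b'$ to make both factors nonzero. Hence the closed sets $v^{-1}(P)$ and $v^{-1}(P')$ cover $\Omega$.

An edge cut by $A$ has one endpoint in each of these closed sets. Since the edge is connected, it contains a point $z$ with $v(z)\in P\cap P'$. The edges from Lemma \ref{lem:grid} supply at least $c\delta^{-(d-1)}$ such points, and these are $\delta$-separated. Their vectors are independent, so $2r\ge c\delta^{-(d-1)}$.
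\end{proof}

\begin{corollary}[Any Uniform Rate]\label{cor:any}
Let $k$ be continuous.
\begin{enumerate}
\item If $k$ is strictly positive definite, then $w_k(n)\to\infty$.
\item Suppose that for each $n$ there is a set $X$ of $n$ points such that every $f\in\F_\beta$ is within $O(n^{-\gamma})$ of $U_X$ in the uniform norm, where $\gamma>0$. Then $w_k(n)=\Omega(n^{\gamma(d-1)/(2\beta)})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, fix $\delta$. The $\delta$-separated tuples in $\Omega$ have bounded length and form a compact set. For each such tuple $Z$, the matrix $K_{ZZ'}$ is nonsingular for all tuples $Z'$ near $Z$. Take a finite subcover. The union of the corresponding tuples $Z$ resolves scale $\delta$.

For the second claim, $\F_\beta$ realizes every pattern of values $\pm c\delta^\beta$ on a $\delta$-separated set. If $\delta=Cn^{-\gamma/\beta}$, then $U_X$ realizes every pattern of strict signs on that set. Its restriction to the set therefore lies in no hyperplane, so $X$ resolves scale $\delta$. Apply Theorem \ref{thm:res} in both cases.
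\end{proof}

When the posterior mean attains the optimal rate, we can replace $3n^2$ by $O(n)$ and obtain the sharp exponent. The tool is a finite certificate that a connected curve cannot be split with a large margin. Its proof runs Novikoff's perceptron argument \cite{novikoff} against every possible sequence of labels.

\begin{lemma}[Certificate of Connectedness]\label{lem:perc}
Let $v$ be a continuous map from a segment to $\R^n$ with $|v|\le\rho$, and let $R\ge1$. There is a set $Y$ of at most $2^{R^2+2}$ points of the segment, including both endpoints, with the following property. If $\rho|u|\le R$ and $|u^\top v(z)|\ge1$ for all $z\in Y$, then $u^\top v$ has the same sign at the two endpoints.
\end{lemma}
\begin{proof}
Rescale so that $\rho=1$, and call the endpoints $z_+$ and $z_-$. For $b\in\R^n$, define a point $z(b)$ as follows. If $b^\top v(z_+)\le0$, take $z_+$. Otherwise, if $b^\top v(z_-)\ge0$, take $z_-$. Otherwise take a zero of $b^\top v$, which exists by continuity. A \emph{move} replaces $b$ by $b\pm v(z(b))$. Let $Y$ contain the endpoints, together with $z(b)$ for every $b$ reachable from $0$ in at most $\lfloor R^2\rfloor$ moves.

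Suppose $u$ violates the claim. After negating $u$ if necessary, $u^\top v(z_+)>0>u^\top v(z_-)$. Starting from $0$, make $T=\lfloor R^2\rfloor+1$ moves, each with the sign $s$ of $u^\top v(z(b))$. In all three cases of the definition, $s\,b^\top v(z(b))\le0$. Each move therefore raises $|b|^2$ by at most $1$, while it raises $u^\top b$ by at least $1$. At the end, $T\le u^\top b\le R\sqrt T$, which contradicts $T>R^2$.
\end{proof}

\begin{theorem}[The Price of Continuity]\label{thm:rate}
Fix $d\ge2$, $\beta>0$ and $\Lambda\ge1$. There are $c,C>0$ for which the following holds. Let $\sigma>0$ and $\delta=(\sigma^2/n)^{1/(2\beta+d)}\le c$. Let $X$ have $n$ points, with at most $\Lambda n\delta^d$ in any cube of side $\delta$. Suppose that $k$ is continuous and that, for some $\lambda>0$, its posterior mean satisfies
\begin{equation}\label{eq:risk}
\mathbb E\,(\mu(z)-f(z))^2\le\Lambda\delta^{2\beta}\qquad\text{for all $z\in\Omega$ and $f\in\F_\beta$.}
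\end{equation}
Then there is a set $Y$ of at most $C\delta^{-d}$ points such that the kernel matrix on $X\cup Y$ has width at least
\[
c\,\delta^{-(d-1)}=c\,(n/\sigma^2)^{(d-1)/(2\beta+d)}.
\]
\end{theorem}

The condition on $X$ implies $\delta^{-d}\le\Lambda n$, so $X\cup Y$ has $O(n)$ points. The kernel and $\lambda$ may depend on $X$ and $\sigma$, though not on the responses.

\begin{proof}
\emph{Choosing $Y$.} Taking $f=0$ in \eqref{eq:risk} gives $|a(z)|^2\le\rho^2$, where $\rho^2=\Lambda/(n\delta^d)$. Let $\Gamma$ be the grid of spacing $L\delta$, for a large constant $L$. For each edge $e$, take a smooth bump with values in $[0,1]$ that equals $1$ on $e$ and vanishes at distance $L\delta$ or more from $e$. Let $\varphi_e\in\R^n$ list its values on $X$. The bump times $c(L\delta)^\beta$ lies in $\F_\beta$. Since \eqref{eq:risk} bounds the squared bias, we can fix $L$ so that
\begin{equation}\label{eq:mass}
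a(z)^\top\varphi_e\ge1/2\qquad\text{for all }z\in e.
\end{equation}
The condition on $X$ gives $|\varphi_e|^2\le Cn\delta^d$. Hence $\rho|\varphi_e|\le R$ for a constant $R\ge1$. The map $a$ is continuous, so Lemma \ref{lem:perc} applies to it on $e$, with $4R$ in place of $R$. Call the resulting set $Y_e$, and let $Y=\bigcup_eY_e$. Then $Y\supset\Gamma$ and $|Y|\le C\delta^{-d}$.

\emph{Each cut edge uses data from across the cut.} Take any binary tree on $X\cup Y$. Let $A$ be the node from Lemma \ref{lem:grid}, let $B$ be its complement, and let $r=\rank K_{AB}$. Write $\varphi_e=\varphi_e^A+\varphi_e^B$ according to the side on which each training point lies. Put $s(z)=1$ and $\ell_e(z)=a(z)^\top\varphi_e^B$ for $z\in A$. Put $s(z)=-1$ and $\ell_e(z)=a(z)^\top\varphi_e^A$ for $z\in B$. For $z\in Y_e$, \eqref{eq:mass} gives
\[
s(z)\,a(z)^\top(\varphi_e^A-\varphi_e^B)=a(z)^\top\varphi_e-2\ell_e(z)\ge1/2-2\ell_e(z).
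\]
Suppose $e$ is cut. If $\ell_e\le1/8$ throughout $Y_e$, then $u=4(\varphi_e^A-\varphi_e^B)$ contradicts Lemma \ref{lem:perc}. So some $z_e\in Y_e$ has $\ell_e(z_e)>1/8$.

\emph{Counting rank.} At least half of the separated edges from Lemma \ref{lem:grid} have $z_e$ on the same side, which by symmetry we take to be $A$. Keep these $q\ge c\delta^{-(d-1)}$ edges, and form the $q\times q$ matrix $F_{ee'}=a(z_e)^\top\varphi_{e'}^B$. Its diagonal entries exceed $1/8$. The vectors $\varphi_{e'}^B$ have disjoint supports, so each row of $F$ has norm at most $R$. Therefore
\[
\rank F\ge\frac{(\tr F)^2}{\|F\|_{\mathrm{Frob}}^2}\ge\frac{q}{64R^2}.
\]
On the other hand, let $M=K_{XX}+\lambda I$ and $G=M^{-1}$, with blocks indexed by $A'=X\cap A$ and $B'=X\cap B$. The block $G_{B'A'}=-G_{B'B'}M_{B'A'}M_{A'A'}^{-1}$ has rank at most $r$. By \eqref{eq:mean}, the vectors $a(z)_{B'}$ for $z\in A$ are the columns of $G_{B'A'}K_{A'A}+G_{B'B'}K_{B'A}$, which has rank at most $2r$. Hence $2r\ge\rank F\ge q/(64R^2)$.
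\end{proof}

The bound is tight for $\beta\le1$, and continuity is the whole reason for it. Let $X$ be a regular grid, let $\lambda=\sigma^2$, and divide $\Omega$ into dyadic cubes of side about $\delta$, each holding about $n\delta^d$ points. A binary tree kernel with all of its weight at this depth predicts the cell average, shrunk by a factor $1-O(\delta^{2\beta})$. It satisfies \eqref{eq:risk} and has width $1$. Now replace the indicators of the cubes by a continuous partition of unity whose thin transitions avoid $X$. Each prediction becomes a convex combination of those in neighboring cells, so \eqref{eq:risk} still holds. The graph of overlaps has treewidth $O(\delta^{-(d-1)})$, so the proof of Proposition \ref{prop:chol} bounds the width by $O(\delta^{-(d-1)})$ on every data set. This example also shows that the extra points $Y$ are needed, since its width on $X$ alone is at most $1$.

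For stationary kernels, bounded width leaves room only for the two traditional ingredients. We prove the following in Appendix \ref{app:stat}.

\begin{theorem}[Stationary Kernels of Bounded Width]\label{thm:stat}
Let $k$ be a continuous stationary kernel on $\R^d$ for which $w_k$ is bounded. Then there are a direction $u$, finitely many frequencies $\omega_j$, and positive definite functions $\kappa_j:\R\to\mathbb C$ such that
\[
k(x,x')=\sum_j e^{i\omega_j^\top(x-x')}\,\kappa_j\bigl(u^\top(x-x')\bigr).
\]
\end{theorem}

Conversely, such a kernel has bounded width whenever the $\kappa_j$ are state-space kernels, as one sees by sorting the inputs along $u$.

\section{Mat\'ern kernels}

Call a kernel \emph{Mat\'ern-like} of order $\nu>0$ if its RKHS is the Sobolev space $H^s(\Omega)$ with an equivalent norm, where $s=\nu+d/2$. The Mat\'ern kernel of order $\nu$ is an example \cite{wendland}. For these kernels an ordinary grid is already hard, and the lower bound survives approximation.

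\begin{theorem}[Distance from Mat\'ern to Small Width]\label{thm:matern}
Let $k$ be Mat\'ern-like of order $\nu$, and let $\kappa\ge2$. There is $c>0$ for which the following holds. Let $X$ consist of the centers of the $n=m^d$ cells of a regular grid on $\Omega$. For $\lambda\ge0$, put
\[
\Sigma=K_{XX}+\lambda I,\qquad N=\min\{n,(n/\lambda)^{d/(2\nu+d)}\}.
\]
Let $M$ be any positive definite matrix of width at most $w$, where $1\le w\le cN^{1-1/d}$. Then at least $cNw^{-1/(d-1)}$ eigenvalues of $M^{-1}\Sigma$ lie outside $[1/\kappa,\kappa]$, and
\[
\mathrm{KL}\bigl(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,M)\bigr)\ge cNw^{-1/(d-1)}.
\]
In particular, taking $\lambda=0$ and $M=K_{XX}$ gives $w_k(n)=\Omega(n^{1-1/d})$.
\end{theorem}

The divergence is the expected excess negative log likelihood of $M$ on data drawn from $\Sigma$. On a large noiseless grid, coming within $\varepsilon$ nats per point of a Mat\'ern GP therefore requires width $\Omega(\varepsilon^{-(d-1)})$.

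A \emph{window} is a cube of $\ell^d$ grid cells. It is \emph{mixed} for a set $A$ if both $A$ and its complement contain at least a quarter of its points. Appendix \ref{app:mixed} proves the following combinatorial lemma.

\begin{lemma}[Many Mixed Windows]\label{lem:mixed}
Let a symmetric matrix on the grid have width at most $w$, where $w\ge1$. Let $\ell\ge10$ and $L\ge4$ be integers with $m\ge CL\ell w^{1/(d-1)}$. Then there are a set $A$ and
\[
q\ge c\,\bigl(m/(L\ell)\bigr)^dw^{-1/(d-1)}
\]
mixed windows, pairwise at least $L\ell$ steps apart, such that $A$ has cut rank at most $q/2$. Here $c$ and $C$ depend only on $d$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:matern}]
Let $\ell=\lceil\ell_0(n/N)^{1/d}\rceil$ for a large constant $\ell_0$, and let $h=\ell/m$ be the side of a window. The definition of $N$ gives $\lambda\ell^{-d}\le N^{-2\nu/d}\le h^{2\nu}$. Apply Lemma \ref{lem:mixed} to $M$, with a constant $L$ chosen below. Its hypothesis holds if the constant in the theorem is small enough. We obtain a set $A$ with complement $B$, and mixed windows $W_1,\dots,W_q$ with $q\ge cNw^{-1/(d-1)}$.

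\emph{Each side can estimate the same values.} Let $P$ be a polynomial of degree at most $s$ with $\sup_{W_i}|P|=1$. By compactness, there is $\varepsilon=\varepsilon(d,s)>0$ such that $|P|>2\varepsilon$ on at least $7/8$ of the volume of $W_i$. If $\ell_0$ is large, $P$ varies by at most $\varepsilon$ within a cell. So $|P|>\varepsilon$ on at least $\ell^d/8$ points of $A\cap W_i$. By homogeneity, every polynomial of degree at most $s$ satisfies
\[
\sup_{W_i}P^2\le C\ell^{-d}\sum_{x\in A\cap W_i}P(x)^2.
\]
By duality, there is a weight vector $\alpha_i$ supported on $A\cap W_i$, with $|\alpha_i|^2\le C\ell^{-d}$, that reproduces the value of every such polynomial at the center of $W_i$. Let $\alpha_i'$ do the same on $B\cap W_i$. Both vectors have bounded $\ell_1$ norm. For $\xi\in\R^q$, put $u=\sum_i\xi_i\alpha_i$ and $u'=\sum_i\xi_i\alpha_i'$.

\emph{Under $\Sigma$, the two estimates nearly agree.} Recall that $u^\top K_{XX}u$ is the supremum of $(u^\top f(X))^2$ over the unit ball of the RKHS. The Bramble--Hilbert lemma \cite{dupont} and the Sobolev embedding show that, on $W_i$, each $f\in H^s$ is uniformly within $Ch^{\nu}|f|_{H^s(W_i)}$ of a polynomial of degree at most $s$. The vector $\alpha_i-\alpha_i'$ annihilates that polynomial. The squared seminorms on disjoint windows sum to at most $\|f\|_{H^s(\Omega)}^2$. Including the noise term,
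\[
(u-u')^\top\Sigma(u-u')\le Ch^{2\nu}|\xi|^2.
\]
For a lower bound, take $f=\sum_i\xi_i\phi_i$, where the $\phi_i$ are disjoint smooth bumps of diameter $Lh/2$ with $\phi_i=1$ on $W_i$. Then $u^\top f(X)=|\xi|^2$. Also $\|f\|_{H^s}^2\le C(Lh)^{-2\nu}|\xi|^2$, by scaling for integer orders and interpolation between them. Hence $u^\top\Sigma u\ge c(Lh)^{2\nu}|\xi|^2$. The constants in these two bounds do not depend on $L$, so we can fix $L$ such that
\begin{equation}\label{eq:agree}
u^\top\Sigma u>\kappa^2\,(u-u')^\top\Sigma(u-u')\qquad\text{for all }\xi\ne0.
\end{equation}

\emph{Under $M$, they cannot.} Let $V$ be the span of the eigenvectors of $M^{-1}\Sigma$ with eigenvalues in $[1/\kappa,\kappa]$, and let $b$ be its codimension. On $V$, the quadratic forms of $M$ and $\Sigma$ agree within a factor $\kappa$. If $b<q/4$, the conditions $u\in V$, $u'\in V$ and $M_{BA}u_A=0$ impose fewer than $q$ linear constraints on $\xi$. For a nonzero solution we have $u'^\top Mu=0$, and so
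\[
u^\top\Sigma u\le\kappa\,u^\top Mu\le\kappa\,(u-u')^\top M(u-u')\le\kappa^2\,(u-u')^\top\Sigma(u-u').
\]
This contradicts \eqref{eq:agree}, so $b\ge q/4$. Finally, the divergence is $\frac12\sum_\theta(\theta-1-\log\theta)$ over the eigenvalues $\theta$ of $M^{-1}\Sigma$. Every term is nonnegative, and each $\theta\notin[1/2,2]$ contributes at least a fixed positive amount.
\end{proof}

The exponent $1-1/d$ can be attained on all data sets at once.

\begin{theorem}[An Optimal Mat\'ern-Like Kernel]\label{thm:spline}
For each $\nu>0$, some Mat\'ern-like kernel of order $\nu$ has $w_k(n)=O(n^{1-1/d})$.
\end{theorem}
\begin{proof}
Let $\phi$ be the tensor product cardinal B-spline of degree $D>s$, with integer knots, and let
\[
k(x,x')=\sum_{j\ge0}4^{-j\nu}\sum_{z\in\mathbb Z^d}\phi(2^jx-z)\,\phi(2^jx'-z).
\]
Let $S_j$ be the spline space at level $j$. These spaces are nested. Since B-splines are a stable basis, the squared RKHS norm on $\R^d$ is equivalent to
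\[
\inf\Bigl\{\sum_j4^{js}\|f_j\|_{L^2}^2: f=\sum_jf_j,\ f_j\in S_j\Bigr\}.
\]
For $0<s<D+1/2$, this is equivalent to $\|f\|_{H^s}^2$ by the multilevel norm equivalence for splines \cite{oswald}. Restricting to $\Omega$ shows that $k$ is Mat\'ern-like.

Let $X$ have $n>2\cdot3^d$ points. Following the separator argument of Smith and Wormald \cite{smith}, take a smallest closed cube that contains at least $n/(2\cdot3^d)$ of them, and call its side $h$. The concentric cube of side $2h$ is covered by $3^d$ cubes of side less than $h$, so it holds at most $n/2$ points. Let $W$ be the concentric cube whose side is uniformly random in $[h,2h]$, and let $A=X\cap W$. Put $\varepsilon=hn^{-1/d}$.

We bound the cut rank of $A$ in three parts. The levels with $2^{-j}\ge h$ lie in a single spline space, whose restriction to $W$ has bounded dimension. At a level with $\varepsilon\le2^{-j}<h$, only the $O((2^jh)^{d-1})$ splines that meet $\partial W$ contribute, for a total of $O(n^{1-1/d})$. The remaining levels affect only the rows of points within $(D+1)\varepsilon$ of $\partial W$. The expected number of such points is $O(n\varepsilon/h)=O(n^{1-1/d})$.

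So some split leaves a constant fraction of $X$ on each side and has rank $O(n^{1-1/d})$. Recurse on both sides, splitting sets of bounded size arbitrarily. The cut rank of a node is at most the sum of the ranks of the splits above it, and the bounds on these ranks decrease geometrically.
\end{proof}

\section{A smooth kernel of almost constant width}

Corollary \ref{cor:any} shows that a universal kernel has unbounded width. In view of the last two sections, one might expect polynomial growth. That expectation fails in every dimension.

\begin{theorem}[Arbitrarily Slow Growth]\label{thm:slow}
Let $p\ge0$ be an integer, and let $g:(0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. There is a universal kernel on $\Omega$, with $p$ continuous derivatives in each argument, such that
\[
w_k(n)\le2^d+(4p+4)^d+g(n)\qquad\text{for all }n.
\]
\end{theorem}

The kernel is a sum over partitions of unity. A fine partition of unity has a graph of large treewidth, but we can arrange that only enormous subgraphs reveal this.

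By a \emph{cover} of $[0,1]^d$ we mean a finite nonnegative partition of unity with two properties. First, each member is a product of univariate $C^p$ piecewise polynomials of degree at most $2p+1$, and its support is a closed box. Second, each point lies in at most $2^d$ of the boxes. The \emph{mesh} is the longest side of a box. The \emph{graph} of a cover joins members whose boxes intersect. Pairwise intersecting boxes have a common point, so cliques have at most $2^d$ members.

The \emph{gap} of a finite family of such functions is the least distance between two distinct breakpoints of their univariate factors, counting the endpoints of supports. Disjoint boxes are at least the gap apart. So the boxes that meet a set of diameter less than the gap form a clique.

\begin{lemma}[Locally Tree-Like Covers]\label{lem:cover}
For every $d\ge1$, every $\delta>0$ and every $g$ as above, there is a cover of $[0,1]^d$ of mesh at most $\delta$ in which each induced subgraph on at most $n$ vertices has treewidth at most $2^d-1+g(n)$.
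\end{lemma}
\begin{proof}
For $d=1$, take plateaus $\tau_1,\dots,\tau_T$ joined by polynomial ramps, with mesh at most $\delta$, so that only consecutive supports intersect. The graph is a path.

For $d>1$, use induction to choose covers $\Psi_1,\dots,\Psi_T$ of $[0,1]^{d-1}$ one after another. Each satisfies the lemma with $g/2$, and $\Psi_t$ has mesh at most $\delta_t$, where $\delta_1=\delta$. After choosing $\Psi_t$, pick $n_t>n_{t-1}$, starting from $n_0=0$, and then $\delta_{t+1}$ such that
\[
g(n_t)\ge2(|\Psi_1|+\dots+|\Psi_t|),\qquad \delta_{t+1}<\min\{\delta_t,\ \mathrm{gap}(\Psi_t)/n_t\}.
\]
Let \emph{layer $t$} consist of the functions $\psi(x_1,\dots,x_{d-1})\tau_t(x_d)$ with $\psi\in\Psi_t$. Together the layers form a cover of mesh at most $\delta$. Its edges lie within a layer or join consecutive layers.

Fix an induced subgraph on at most $n$ vertices. Let $t_0$ be the largest $t$ with $n_t\le n$. The layers up to $t_0$ contain at most $g(n)/2$ vertices in all. For $t>t_0$, consider a connected component of the part of the subgraph in the layers beyond $t$. The projection of its boxes to the first $d-1$ coordinates has diameter at most $n\delta_{t+1}<\mathrm{gap}(\Psi_t)$. Its neighbors in layer $t$ therefore form a clique with at most $2^{d-1}$ members.

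Eliminate the layers from last to first, using an optimal order within each layer. Let $v$ lie in layer $t>t_0$, and consider paths from $v$ to later vertices through earlier ones. Any excursion beyond layer $t$ begins and ends in one clique of layer $t$, so it can be shortcut. Hence $v$ reaches at most $2^{d-1}-1+g(n)/2$ later vertices in its own layer. The other vertices it reaches are in layer $t-1$, and all are adjacent to a single component of the layers beyond $t-1$. There are at most $2^{d-1}$ of them if $t-1>t_0$, and at most $g(n)/2$ otherwise. A vertex in a layer up to $t_0$ has at most $g(n)/2$ later vertices in total.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Choose covers $\Phi_1,\Phi_2,\dots$ of $\Omega$ from Lemma \ref{lem:cover}, applied with the function $t\mapsto g(2^{-d}t)/2$. Let $\Phi_j$ have mesh at most $\delta_j$, where $\delta_1=1$. After choosing $\Phi_j$, let $\eta_j$ be the gap of $\Phi_1\cup\dots\cup\Phi_j$. Pick $n_j>n_{j-1}$, starting from $n_0=0$, and then $\delta_{j+1}$ such that
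\[
g(n_j)\ge2(|\Phi_1|+\dots+|\Phi_j|),\qquad\delta_{j+1}<\min\{\delta_j/2,\ \eta_j/n_j\}.
\]
Define
\[
k(x,x')=\sum_{j\ge1}\varepsilon_j\sum_{\phi\in\Phi_j}\phi(x)\phi(x'),
\]
with $\varepsilon_j>0$ small enough that the series converges uniformly with all the required derivatives. The RKHS contains every member of every cover. Since the meshes tend to zero, the span of these functions is dense in $C(\Omega)$.

Let $X$ have at most $n$ points, and let $j_0$ be the largest $j$ with $n_j\le n$. The levels up to $j_0$ add at most $g(n)/2$ to any cut rank. A \emph{$j$-cluster} is a connected component of $X$ when points within distance $\delta_j$ are joined. Clusters are nested, and they are singletons for large $j$. A function at level $j$ or beyond is nonzero on at most one $j$-cluster. For $j>j_0$, a $(j+1)$-cluster has diameter at most $n\delta_{j+1}<\eta_j$, which has two consequences.
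\begin{enumerate}
\item[(a)] The members of $\Phi_j$ whose boxes meet the cluster form a clique.
\item[(b)] The restrictions of $\Phi_1\cup\dots\cup\Phi_j$ to the cluster span a space of dimension at most $(4p+4)^d$. Indeed, each side of its bounding box contains at most one breakpoint.
\end{enumerate}

Build the top of the tree by arranging the $(j_0+1)$-clusters arbitrarily. Only the levels up to $j_0$ cross these cuts. Next, let $P$ be a $j$-cluster with $j>j_0$. At most $2^dn$ boxes of $\Phi_j$ meet $X$, so their graph has treewidth at most $2^d-1+g(n)/2$. Use (a) and Lemma \ref{lem:tree} to arrange the $(j+1)$-clusters inside $P$ on a binary tree. Continue until all clusters are singletons.

Consider a node $A$ created inside $P$ at step $j$. Levels beyond $j$ do not cross the cut. Level $j$ contributes rank at most $2^d+g(n)/2$, since every function that is nonzero on both sides lies in the separating set from Lemma \ref{lem:tree}. If there are levels strictly between $j_0$ and $j$, they contribute at most $(4p+4)^d$ together, by (b) applied to $P$. Adding $g(n)/2$ for the levels up to $j_0$ gives the bound.
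\end{proof}

With $g(n)=(\log(2+n))^{1/3}$, the posterior mean is $C^p$, and the kernel system on any data set can be solved in $O(n\log n)$ operations once its hierarchical representation is given. We do not bound the cost of producing that representation. By Theorem \ref{thm:res}, the scale that this kernel resolves shrinks extremely slowly.

\section{Related Work}

Besides the binary tree kernel \cite{cohen}, hierarchical GP methods include the multi-resolution approximation \cite{katzfuss}, hierarchically compositional kernels \cite{chen}, off-diagonal low-rank solvers \cite{ambikasaran}, and recent adaptive multi-resolution models \cite{cao}. Patchwork kriging \cite{park} reduces the jumps between local models by tying them together at finitely many boundary points. Our results quantify how much information has to cross those boundaries.

The closest lower bounds concern nested dissection \cite{george,hoffman,lipton}. They fix a sparse matrix on a grid and show that no elimination order does much better. Similarly, the literature on fast direct solvers has long observed ranks of order $n^{1-1/d}$ for particular kernels and geometric splits \cite{martinsson}. The exponent in Theorem \ref{thm:matern} is therefore the expected one. That theorem establishes it for every tree, every latent representation and every spectrally comparable matrix. Stein \cite{stein} studies the loss in Kullback--Leibler divergence from low-rank approximation, and Burt et al.\ \cite{burt} give lower bounds on the number of inducing points. We know of no earlier bound that follows from continuity and statistical accuracy alone, as Theorems \ref{thm:res} and \ref{thm:rate} do.

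Sparse inverse Cholesky factors approximate the Green's functions of elliptic operators with a nearly linear number of entries \cite{schafer}. This is consistent with our results, because a sparse factor may have large width. Proposition \ref{prop:chol} applies when such a prior is conditioned on noisy data by exact sparse elimination.

Several of our tools are borrowed. Lifting $v$ to $vv^\top$ to detect a union of two subspaces is related to the complement property in phase retrieval \cite{balan}. The kernel in Theorem \ref{thm:spline} is a standard multilevel construction \cite{oswald}, close to that of Nychka et al.\ \cite{nychka}. The covers in Lemma \ref{lem:cover} were suggested by the small separators of the hyperbolic plane \cite{benjamini}. For $d=2$, their graphs resemble the layered wheels of Sintiari and Trotignon \cite{sintiari}.

\section{Discussion}

We have shown that in two or more dimensions, no kernel has all three of continuity, a polynomial uniform learning rate, and subpolynomial width. Each pair is attainable. The binary tree kernel gives up continuity, a Mat\'ern kernel gives up small width, and the kernel of Theorem \ref{thm:slow} gives up the rate. A designer who needs accurate continuous predictions must accept large messages or use a different kind of solver.

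Two questions remain open. We do not know whether $3n^2$ can be replaced by $O(n)$ in Theorem \ref{thm:res} without assuming the optimal rate. We also do not know whether some algebraic structure unrelated to trees allows exact inference in nearly linear time for a Mat\'ern-like kernel on scattered data.

\begin{thebibliography}{99}
\small
\bibitem{ambikasaran} S. Ambikasaran, D. Foreman-Mackey, L. Greengard, D. Hogg and M. O'Neil. Fast direct methods for Gaussian processes. \emph{IEEE TPAMI}, 38, 2016.
\bibitem{balan} R. Balan, P. Casazza and D. Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.}, 20, 2006.
\bibitem{benjamini} I. Benjamini, O. Schramm and \'A. Tim\'ar. On the separation profile of infinite graphs. \emph{Groups Geom. Dyn.}, 6, 2012.
\bibitem{burt} D. Burt, C. Rasmussen and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. \emph{JMLR}, 21, 2020.
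\bibitem{cao} Y. Cao, J. Liu, T. Yu and H. Yong. Adaptive multi-resolution Gaussian processes: Scalable exact inference with naturally data-sparse covariance matrices. arXiv:2609.30348, 2026.
\bibitem{hss} S. Chandrasekaran, M. Gu and T. Pals. A fast ULV decomposition solver for hierarchically semiseparable representations. \emph{SIAM J. Matrix Anal. Appl.}, 28, 2006.
\bibitem{chen} J. Chen, H. Avron and V. Sindhwani. Hierarchically compositional kernels for scalable nonparametric learning. \emph{JMLR}, 18, 2017.
\bibitem{cohen} M. K. Cohen, S. Daulton and M. A. Osborne. Log-linear-time Gaussian processes using binary tree kernels. \emph{NeurIPS}, 2022.
\bibitem{dupont} T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.}, 34, 1980.
\bibitem{george} A. George. Nested dissection of a regular finite element mesh. \emph{SIAM J. Numer. Anal.}, 10, 1973.
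\bibitem{hartikainen} J. Hartikainen and S. S\"arkk\"a. Kalman filtering and smoothing solutions to temporal Gaussian process regression models. \emph{IEEE MLSP}, 2010.
\bibitem{hoffman} A. Hoffman, M. Martin and D. Rose. Complexity bounds for regular finite difference and finite element grids. \emph{SIAM J. Numer. Anal.}, 10, 1973.
\bibitem{katzfuss} M. Katzfuss. A multi-resolution approximation for massive spatial datasets. \emph{JASA}, 112, 2017.
\bibitem{lazaro} M. L\'azaro-Gredilla, J. Qui\~nonero-Candela, C. Rasmussen and A. Figueiras-Vidal. Sparse spectrum Gaussian process regression. \emph{JMLR}, 11, 2010.
\bibitem{lipton} R. Lipton, D. Rose and R. Tarjan. Generalized nested dissection. \emph{SIAM J. Numer. Anal.}, 16, 1979.
\bibitem{martinsson} P.-G. Martinsson. \emph{Fast Direct Solvers for Elliptic PDEs}. SIAM, 2019.
\bibitem{novikoff} A. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
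\bibitem{nychka} D. Nychka, S. Bandyopadhyay, D. Hammerling, F. Lindgren and S. Sain. A multiresolution Gaussian process model for the analysis of large spatial datasets. \emph{J. Comput. Graph. Stat.}, 24, 2015.
\bibitem{oswald} P. Oswald. \emph{Multilevel Finite Element Approximation}. Teubner, 1994.
\bibitem{oum} S. Oum and P. Seymour. Approximating clique-width and branch-width. \emph{J. Combin. Theory B}, 96, 2006.
\bibitem{park} C. Park and D. Apley. Patchwork kriging for large-scale Gaussian process regression. \emph{JMLR}, 19, 2018.
\bibitem{quinonero} J. Qui\~nonero-Candela and C. Rasmussen. A unifying view of sparse approximate Gaussian process regression. \emph{JMLR}, 6, 2005.
\bibitem{schafer} F. Sch\"afer, M. Katzfuss and H. Owhadi. Sparse Cholesky factorization by Kullback--Leibler minimization. \emph{SIAM J. Sci. Comput.}, 43, 2021.
\bibitem{sintiari} N. L. D. Sintiari and N. Trotignon. (Theta, triangle)-free and (even hole, $K_4$)-free graphs. Part 1: Layered wheels. \emph{J. Graph Theory}, 97, 2021.
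\bibitem{smith} W. Smith and N. Wormald. Geometric separator theorems and applications. \emph{FOCS}, 1998.
\bibitem{stein} M. L. Stein. Limitations on low rank approximations for covariance matrices of spatial data. \emph{Spatial Statistics}, 8, 2014.
\bibitem{stone} C. Stone. Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.}, 8, 1980.
\bibitem{wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\end{thebibliography}

\appendix

\section{Stationary kernels}\label{app:stat}

Here we prove Theorem \ref{thm:stat}. Let $S$ be the support of the spectral measure of $k$, and write $e_\omega(x)=e^{i\omega^\top x}$. It suffices to show that $S$ lies on finitely many parallel lines, since splitting the spectral measure among those lines gives the stated form. We may assume that $S$ is infinite. Let $r$ be an integer with $w_k\le r$.

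For a finite set $Z$, a vector $b$ lies in the null space of $K_{ZZ}$ exactly when $\sum_{z}b_ze_\omega(z)=0$ for all $\omega\in S$. So $\rank K_{ZZ}$ is the dimension of the span of the restrictions $e_\omega|_Z$ for $\omega\in S$. Exponentials with distinct frequencies are independent on every open set. We can therefore choose $3r+3$ interior points of $\Omega$, the \emph{anchors}, whose kernel matrix is nonsingular.

\emph{A cut of the whole cube.} Every finite superset of the anchors has a cut of rank at most $r$ with at least $r+1$ anchors on each side, by the descent used in Lemma \ref{lem:grid}. By compactness of $\{0,1\}^\Omega$, there is a partition $\Omega=A\cup B$ with at least $r+1$ anchors on each side for which every finite submatrix of $K_{AB}$ has rank at most $r$. By continuity, the same rank bound holds for the closures of $A$ and $B$.

Let $\Delta=\bar A\cap\bar B$. The restrictions $e_\omega|_\Delta$, for $\omega\in S$, span a space of dimension at most $r$, and $\Delta$ contains at most $r$ anchors. So each side has an anchor outside $\Delta$, and hence contains an open ball.Every segment between the two balls meets $\Delta$. A projection of $\Delta$ therefore contains a ball of dimension $d-1$, and $\Delta$ has positive $(d-1)$-dimensional Hausdorff measure.

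\emph{An analytic hypersurface.} Any $r+1$ of the exponentials are dependent on $\Delta$, so some nonzero real analytic function vanishes on $\Delta$. At each of its zeros, one of its partial derivatives, possibly of order zero, vanishes and has nonzero gradient. Thus $\Delta$ is covered by countably many connected analytic hypersurfaces. One of them meets $\Delta$ in positive measure, and every linear relation among the $e_\omega$ on $\Delta$ extends to all of that hypersurface.

Take a local parametrization $\gamma$ of the hypersurface, rescaled so that it is holomorphic near the closed unit ball of $\mathbb C^{d-1}$. Translate so that $\gamma(0)=0$, which only multiplies each $e_\omega$ by a constant. Then $F=\operatorname{span}\{e_\omega\circ\gamma:\omega\in S\}$ is a finite-dimensional space of holomorphic functions. Let $E\subset\R^d$ be the span of the values of $\gamma$ at real points, so that $\dim E\ge d-1$.

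\emph{Finitely many frequencies along $E$.} The set
\[
T=\{\zeta\in E+iE:\ \exp(i\zeta^\top\gamma)\in F\}
\]
is a common zero set of entire functions of $\zeta$. It contains the orthogonal projection of $S$ onto $E$. We claim that $T$ is bounded. For $\zeta\in T$, put $h=i\zeta^\top\gamma$ and $h^*=\sup_{|z|\le1}\operatorname{Re}h(z)$. All norms on $F$ are equivalent, so there is $C$, independent of $\zeta$, with
\[
h^*\le\log C+\sup_{|z|\le1/4}|h(z)|.
\]
Since $h(0)=0$, the Borel--Carath\'eodory inequality on complex lines through $0$ gives $\sup_{|z|\le1/4}|h|\le\frac23h^*$. Hence $h^*\le3\log C$ and $\sup_{|z|\le1/4}|\zeta^\top\gamma(z)|\le2\log C$. The last expression is a norm of $\zeta$ on $E+iE$, which proves the claim.

A compact complex analytic subset of a complex vector space is finite. So $S$ has a finite projection onto $E$. Since $\dim E^\perp\le1$, the set $S$ lies on finitely many parallel lines.\qed

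\section{Many mixed windows}\label{app:mixed}

Here we prove Lemma \ref{lem:mixed}. Let $t=\lceil C_0w^{1/(d-1)}\rceil\ge2$, with $C_0=C_0(d)$ chosen at the end. The hypothesis on $m$ lets us assume $tL\ell\le m$. Pack the grid with $J=\lfloor m/(tL\ell)\rfloor^d$ disjoint cubes, called \emph{regions}, each containing $V=(tL\ell)^d$ points. Then $J\ge2^{-d}n/V$.

\emph{Cutting the tree into blocks.} Take a binary tree whose nodes have cut rank at most $w$, and let $b=\lceil V/100\rceil$. Repeatedly pick a lowest node holding at least $b$ points that have not yet been removed, and remove those points as a \emph{block}. Any points left over form one more block. Every block has fewer than $2b\le V/25$ points, and at most $n/b$ nodes are picked.

Cut rank is unchanged by complementation and is subadditive under unions. Each block is a picked node, or the root, with the maximal previously picked nodes inside it removed. Each picked node occurs at most twice in these descriptions, and the root has cut rank zero. So every union of blocks has cut rank at most $2wn/b\le200\cdot2^dwJ$.

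Put each block into $A$ independently with probability $1/2$. The fraction of a region that lies in $A$ has mean $1/2$ and variance at most $1/100$. By Chebyshev's inequality, it lies in $[1/3,2/3]$ with probability greater than $1/2$. Fix an outcome in which at least $J/2$ regions are balanced in this sense.

\emph{Windows in a balanced region.} The \emph{density} of a window is the fraction of its points in $A$. Moving a window by one step changes its density by at most $1/\ell\le1/10$. Inside a balanced region, consider a lattice of $t^d$ windows with spacing $L\ell$ and offset in $\{0,\dots,(L-1)\ell\}^d$. The lattices whose offsets are multiples of $\ell$ tile the region. So some offset has average density at least $1/3$, and some offset has average density at most $2/3$. Moving between these one step at a time, we find an offset whose average density lies in $[1/3,2/3]$.

For that offset, at most $8/9$ of the windows have density above $3/4$, and at most $8/9$ have density below $1/4$. We can therefore select a set of windows that includes all of the first kind, excludes all of the second kind, and makes up a fraction between $1/9$ and $8/9$ of the lattice. By Lemma \ref{lem:grid}, at least $\frac8{81}t^{d-1}$ lattice edges leave this set. Each such edge joins a window of density at least $1/4$ to one of density at most $3/4$. Sliding a window along the edge produces a mixed window.

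Over all regions, each of these mixed windows is within $L\ell$ steps of at most $C(d)$ others. A greedy choice leaves $q\ge c(d)Jt^{d-1}$ of them that are pairwise at least $L\ell$ steps apart. Choose $C_0$ large enough that $200\cdot2^dwJ\le q/2$. Finally, $Jt^{d-1}\ge2^{-d}(m/(L\ell))^d/t$, which gives the stated bound on $q$.\qed

\end{document}
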